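# Optimal Assembly When Each Module Is Inspected Before the Next Is Built

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the optimal assembly problem, $n$ components are distributed among the $p$ series modules of a monotone system before anything is observed. We ask what happens when the modules are built one at a time and the state of each is seen before the next is built. Suppose that, for each component type, the module sizes are prescribed, bounded only from above, or bounded only from below. We then describe the vertices and edge directions of a polytope generated by the policies, and prove that a vertex is optimal. An optimal policy can therefore be found from sorted data in $2^{2^{O(p)}}n$ arithmetic operations. Under the Exponential Time Hypothesis, the doubly exponential dependence on $p$ is unavoidable when the order of construction is prescribed. If all modules have the same prescribed requirements, the components can be grouped into kits in advance without loss. With lower and upper bounds together, the problem is NP-hard already for three modules, although its static version is solvable in linear time for every fixed $p$.

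## 1. Introduction

Suppose that a system is built from $p$ *modules*, each of which turns out operative (state 1) or inoperative (state 0). The state of the system is $J(s_1,\dots,s_p)$, where the *performance function* $J:\{0,1\}^p\to\{0,1\}$ is nondecreasing. A module works exactly when all the components placed in it work. The components come in $t$ types, with $n_u\ge1$ of type $u$ and $n=\sum_u n_u$ in all. They work independently, and their reliabilities are sorted so that

$$0<r_{u1}\le r_{u2}\le\dots\le r_{un_u}\le1\qquad\text{for }u=1,\dots,t.\tag{1.1}$$

An *assembly* places every component in a module so that module $i$ receives between $L_{ui}$ and $U_{ui}$ components of type $u$. We assume that an assembly exists. The *static problem* asks for one that maximizes the probability that the system works.

Special cases of the static problem were solved in [3, 5, 14], among others. For prescribed sizes, Hwang and Rothblum [7] proved that some *monotone* assembly is optimal: one module gets the best components of every type, a second gets the next best, and so on. In [9] they allowed lower and upper bounds and studied the convex hull of the vectors of logarithmic module reliabilities. This polytope has at most $p!$ vertices, and one of them is optimal. For fixed $p$, the static problem is thus solvable in linear time.

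Modules are often put into service in succession, as when teams are sent out one after another. The fate of the earlier modules is then known when the later ones are formed. In the *sequential problem*, we repeatedly choose an unbuilt module, commit components to it irrevocably, and observe its state. The completed allocation must be an assembly. The order of construction must respect a given partial order on the modules, the *precedence order*. Its extreme cases are a *prescribed order* and a *free order*.

Inspection can matter a great deal. Let $p=2m$ and $J(s)=\bigvee_{k=1}^m s_ks_{m+k}$. Each of the first $m$ modules takes one component of type 1, all of reliability $m^{-1/2}$. Each of the others takes one component of type 2, of which one is perfect and the rest have reliability $m^{-2}$. No static assembly achieves more than $m^{-1/2}+m^{-1}$. Inspecting the first $m$ modules before placing the perfect component achieves at least $1-\mathrm e^{-\sqrt m}$.

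In this paper we ask whether the polytope approach survives inspection. To our knowledge the question has not been considered. The answer depends on the bounds, which we call *one-sided* if each type $u$ satisfies one of the following:

- (a) $L_{ui}=U_{ui}$ for all $i$;
- (b) $L_{ui}=0$ for all $i$;
- (c) $U_{ui}\ge n_u$ for all $i$.

For one-sided bounds, an optimal policy lies in a list whose length is bounded in terms of $p$ alone. The list depends neither on $J$ nor on the values in (1.1). The resulting algorithm is linear in $n$ and doubly exponential in $p$. For a prescribed order, the double exponential is necessary under the Exponential Time Hypothesis (ETH) [10], which implies that 3-SAT with $N$ variables cannot be solved in time $2^{o(N)}$. For two-sided bounds, the problem is NP-hard with $p=3$.

The closest earlier work on the sequential side is the stochastic assignment problem of Derman, Lieberman and Ross [4], extended to dependent job values by Kennedy [12]; see [13] for later variants. In [4, 12] the reward is linear in the assigned values, and the observations are exogenous. Here the assignment determines the distribution of what is observed, and the objective is nonlinear. We adapt their threshold rule to optimize linear functions over our polytope. The main new step is to show that the nonlinear reliability is also maximized at a vertex.

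Section 2 defines the policy polytope, and Section 3 contains preliminaries on cuts of a tree. One-sided bounds are treated in Section 4 and two-sided bounds in Section 5. Section 6 discusses the results and some open questions.

## 2. Policies and the Policy Polytope

A *node* is a 0–1 string of length less than $p$, recording the observations made so far. Let $V$ be the set of nodes and $D=|V|=2^p-1$. Nodes of length $p-1$ are *last nodes*. A string of length $p$ is a *leaf*, and its $p$ proper prefixes form a *branch*.

A *schedule* $\ell$ labels each node $v$ with a module $\ell(v)$, so that every branch lists all the modules in an order compatible with the precedence order. A *policy* $\pi$ with schedule $\ell$ specifies sets $\pi_{uv}\subseteq\{1,\dots,n_u\}$, the components of type $u$ given to module $\ell(v)$ at $v$. Along every branch these sets must form an assembly. Randomized policies are mixtures of these and need not be considered. The *stock* at $v$ consists of the components not used at proper prefixes of $v$, listed for each type by increasing index.

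Put $\rho_{uj}=\ln r_{uj}\le0$, and define $\rho(\pi)\in R^V$ by

$$\rho(\pi)_v=\sum_{u=1}^t\sum_{j\in\pi_{uv}}\rho_{uj}.\tag{2.1}$$

The *policy polytope* $P_\ell\subseteq(-\infty,0]^V$ is the convex hull of the vectors $\rho(\pi)$ over all policies with schedule $\ell$.

Given $\ell$, each leaf $s$ determines the states of all the modules. Let $G_s$ be the value of $J$ at these states. For $y\in R^V$, define recursively

$$G_v=\mathrm e^{y_v}G_{v1}+(1-\mathrm e^{y_v})G_{v0},\tag{2.2}$$

and let $g_\ell(y)$ be the value of $G$ at the root. Also let $q$ equal 1 at the root, with $q_{v1}=q_v\mathrm e^{y_v}$ and $q_{v0}=q_v(1-\mathrm e^{y_v})$. The observations leading to a node involve only components outside its stock. Hence, for $y=\rho(\pi)$, node $v$ is reached with probability $q_v$, and the reliability of the policy is $R(\pi)=g_\ell[\rho(\pi)]$.

Call $(\ell,y)$ a *maximizing pair* if it maximizes $g_\ell(y)$ over all schedules $\ell$ and all $y\in P_\ell$. Such a pair exists by compactness. At an arbitrary point of $P_\ell$, a success may leave us worse off than a failure, because it may be followed by poorer decisions. The next lemma excludes this at maximizing pairs.

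**LEMMA 2.1.** *If $(\ell,y)$ is a maximizing pair and $q_w>0$, then $G_{w1}\ge G_{w0}$.*

*Proof.* For a last node this is the monotonicity of $J$. Otherwise, obtain $(\ell',y')$ by overwriting the labels and coordinates in the subtree of $w1$ with those in the subtree of $w0$. Then $\ell'$ is a schedule. The same overwriting turns each policy with schedule $\ell$ into one with schedule $\ell'$, since each new branch repeats the assembly of an old branch. The map $y\mapsto y'$ is linear, so $y'\in P_{\ell'}$.

Write $G'$ for the values (2.2) at $(\ell',y')$. The monotonicity of $J$ gives $G'_{w1}\ge G_{w0}$. Maximality gives

$$0\ge g_{\ell'}(y')-g_\ell(y)=q_w\mathrm e^{y_w}(G'_{w1}-G_{w1}).$$

Thus $G_{w1}\ge G'_{w1}\ge G_{w0}$. □

## 3. Preliminaries on Cuts

A *cut at $v$* is a set of nodes in the subtree of $v$ that meets every branch through $v$ exactly once. It is either $\{v\}$ or the union of a cut at $v0$ and a cut at $v1$. In the latter case it is *proper*. For a proper cut $B$ at $v$, let $d^{v,B}\in R^V$ equal 1 at $v$, $-1$ on $B$, and 0 elsewhere.

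For $c\in R^V$, the *weight* of $B$ is $c(B)=\sum_{w\in B}c_w$. We call $c$ *generic* if $c_v\ne c(B)$ for every node $v$ and every proper cut $B$ at $v$. The hyperplanes orthogonal to the $d^{v,B}$ divide the generic vectors into open *chambers*.

**LEMMA 3.1.** *Every chamber contains an integer vector with entries of absolute value at most $D!$.*

*Proof.* A chamber has the form $\{c:Mc>0\}$, where $M$ has entries in $\{0,\pm1\}$. The system $Mc\ge\mathbf 1$ is feasible. It therefore has a solution in which some coordinates solve a nonsingular square subsystem $M'c'=\mathbf 1$ and the others vanish. Multiply this solution by $|\det M'|$. By Cramer's rule, its nonzero entries become, up to sign, determinants of $\{0,\pm1\}$-matrices of order at most $D$. □

**LEMMA 3.2.** *Let $B$ be a proper cut at $v$, let $B_0$ be its part in the subtree of $v0$, and let $y_v<0$. Then*

$$g_\ell(y+\gamma d^{v,B})=C+A\mathrm e^{\gamma}+A'\mathrm e^{-\gamma}\qquad\text{for all real }\gamma,\tag{3.1}$$

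*where $A$, $A'$ and $C$ do not depend on $\gamma$ and, with all quantities evaluated at $y$,*

$$A'=\frac1{1-\mathrm e^{y_v}}\sum_{w\in B_0}q_w\mathrm e^{y_w}(G_{w1}-G_{w0}).\tag{3.2}$$

*Proof.* For $b\in\{0,1\}$, let $B_b$ be the part of $B$ in the subtree of $vb$. Expanding (2.2) down to this cut gives $G_{vb}=\sum_{w\in B_b}q(w\mid vb)G_w$, where $q(w\mid vb)$ is the product of the transition factors from $vb$ to $w$. Neither these products nor $G_{w0}$ and $G_{w1}$ involve a coordinate in $B\cup\{v\}$. So along the line, $G_{vb}=\alpha_b+\beta_b\mathrm e^{-\gamma}$ with $\alpha_b$ constant and

$$\beta_b=\sum_{w\in B_b}q(w\mid vb)\,\mathrm e^{y_w}(G_{w1}-G_{w0}).$$

Consequently,

$$G_v=\mathrm e^{y_v}(\alpha_1-\alpha_0)\mathrm e^{\gamma}+\mathrm e^{y_v}(\beta_1-\beta_0)+\alpha_0+\beta_0\mathrm e^{-\gamma}.$$

Along the line, $g_\ell$ equals $q_vG_v$ plus a constant. This gives (3.1) with $A'=q_v\beta_0$. Finally, $q_w=q_v(1-\mathrm e^{y_v})q(w\mid v0)$ for $w\in B_0$, which gives (3.2). □

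## 4. The Problem with One-Sided Bounds

Throughout this section the bounds are one-sided. We first remove the upper bounds. In cases (a) and (c) they are redundant. In case (b), we may assume $U_{ui}\le n_u$. Add $\sum_iU_{ui}-n_u$ perfect components of type $u$ and prescribe the sizes $U_{ui}$. Deleting the added components, or using them to fill each module as it is built, converts policies of one problem into policies of the other without changing $\rho(\pi)$. We are left with lower bounds only, and with at most $pn$ components.

Fix a schedule $\ell$ and write $L_{uv}=L_{u\ell(v)}$. Let $m_{uv}$ be the sum of the type-$u$ lower bounds along a branch from $v$ onward, including $v$. This sum is the same for all branches through $v$. Under any policy, the type-$u$ stock at $v$ has $m_{uv}+h$ elements for some $h\ge0$, the *surplus*.

Given a generic $c$, we define numbers $\theta_v$ and nondecreasing lists $a_{uv}$ of length $m_{uv}$. At a last node, $\theta_v=c_v$ and all entries of $a_{uv}$ equal $c_v$. At any other node, put

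$$\theta'_v=\theta_{v0}+\theta_{v1},\qquad\theta_v=\min\{c_v,\theta'_v\},\qquad b_{uv}=a_{u,v0}+a_{u,v1},\tag{4.1}$$

where lists are added entrywise. Let $k_{uv}$ be the number of entries of $b_{uv}$ that are smaller than $c_v$. Obtain $a_{uv}$ by inserting $L_{uv}$ copies of $c_v$ after these entries.

By induction, $\theta_v$ is the least weight of a cut at $v$, and every entry of $a_{uv}$ is the weight of such a cut. So the entries of $a_{uv}$ are at least $\theta_v$, and those of $b_{uv}$ are at least $\theta'_v$.

The *threshold policy* $\pi^c$ takes the whole stock at a last node. At any other node $v$, it treats a type $u$ with surplus $h$ as follows.

- If $c_v<\theta'_v$, it takes the first $h+L_{uv}$ elements of the stock.
- If $c_v>\theta'_v$, it skips the first $h+k_{uv}$ elements and takes the next $L_{uv}$.

With unit sizes and no surplus, this is the rule of [4, 12] on a tree.

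**LEMMA 4.1.** *Let $c$ be generic.*

(i) *$\pi^c$ maximizes $c\cdot\rho(\pi)$ among the policies with schedule $\ell$.*

(ii) *$\pi^c$ depends on $c$ only through its chamber.*

(iii) *Each $k_{uv}$ equals $\sum_{i\in I}L_{ui}$ for some set $I$ of modules built after $v$.*

*Proof.* (i) The objective and the constraints separate by type, so fix $u$. Suppose that the stock at $v$ has surplus $h$ and logarithmic reliabilities $z_1\le z_2\le\dots\le0$. We claim that the largest possible contribution of the subtree of $v$ is the inner product of $z$ with the nondecreasing list

$$(\underbrace{\theta_v,\dots,\theta_v}_{h},\,a_{uv}),\tag{4.2}$$

and that the threshold rule attains it. This is clear at a last node.

At another node, suppose that $L_{uv}+f$ components are taken, where $0\le f\le h$. They receive the coefficient $c_v$. Both children inherit the same stock. By induction, under the best continuation its elements receive, in order, $h-f$ copies of $\theta'_v$ followed by the entries of $b_{uv}$.

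Lower $f$ of the copies of $c_v$, and these $h-f$ copies of $\theta'_v$, to $\theta_v$. Since $z\le0$, the total does not decrease. The coefficients are now a permutation of (4.2), so the rearrangement inequality gives the claimed upper bound. In each of its two cases, the threshold rule produces exactly the coefficients (4.2), in order.

(ii) Proceed upward from the last nodes. As $c$ ranges over a chamber, $\theta_v$ and each list entry remain the weights of fixed cuts. Indeed, every comparison in the construction is between some $c_v$ and the weight of a fixed proper cut at $v$, so its outcome is constant on the chamber. These outcomes determine $\pi^c$.

(iii) Call $k$ a *break* of a nondecreasing list if $k$ is zero, is the length of the list, or separates two unequal entries. Each break of $b_{uv}$ is a break of $a_{u,v0}$ or $a_{u,v1}$. The number $k_{uv}$ is a break of $b_{uv}$. Each break of $a_{uv}$ is a break of $b_{uv}$, or such a break plus $L_{uv}$. The same modules remain to be built at $v0$ and $v1$, so induction proves the assertion. □

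**THEOREM 4.2.** *For one-sided bounds and any schedule $\ell$:*

(i) *the vertices of $P_\ell$ are exactly the vectors $\rho(\pi^c)$ with $c$ generic;*

(ii) *every edge of $P_\ell$ is parallel to some $d^{v,B}$.*

*Proof.* If $c$ is generic, Lemma 4.1 shows that $\rho(\pi^c)$ maximizes every linear function in a neighborhood of $c$. It is therefore the unique maximizer of $c$ over $P_\ell$, and a vertex. Conversely, each vertex uniquely maximizes an open set of linear functions, which contains a generic one.

For an edge $E$, the vectors $c$ whose set of maximizers is $E$ form a nonempty, relatively open subset of the hyperplane orthogonal to $E$. None of them is generic. This subset is thus covered by the finitely many hyperplanes orthogonal to the $d^{v,B}$, so one of these is the hyperplane orthogonal to $E$. □

**Example 1.** Let $t=1$, let every module take one component, and let the reliabilities be distinct. All the lists are then strictly increasing. Choosing the $c_v$ from the last nodes upward, we can give each $k_{1v}$ any of its possible values. So every policy is a threshold policy, and $P_\ell$ has $\prod_{k=1}^pk^{2^{p-k}}$ vertices. The static polytope is a permutohedron with $p!$ vertices. □

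The next proof descends through faces, as in [8] and in pipage rounding [1]. In the static problem, both exponentials in the analogue of (3.1) always have nonnegative coefficients. Here we control only one coefficient, and only at maximizing pairs, but this suffices.

**THEOREM 4.3.** *For one-sided bounds and any precedence order, some threshold policy is optimal.*

*Proof.* Among the maximizing pairs $(\ell,y)$, choose one for which the smallest face $F$ of $P_\ell$ containing $y$ has the least dimension. Suppose that $\dim F\ge1$. By Theorem 4.2, $F$ has an edge parallel to some $d=d^{v,B}$. As $y$ lies in the relative interior of $F$, we have $y+\gamma d\in F$ for all small $|\gamma|$. In particular, $y_v<0$.

The function (3.1) has a local maximum at $\gamma=0$. Its first two derivatives give

$$A=A'\qquad\text{and}\qquad A+A'\le0.$$

By Lemma 2.1, every term of (3.2) is nonnegative, so $A'\ge0$. Hence $A=A'=0$, and $g_\ell$ is constant on the line. Following the line to the relative boundary of $F$ gives a maximizing pair on a face of smaller dimension, a contradiction.

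Thus $y$ is a vertex, and $y=\rho(\pi^c)$ for a generic $c$. For every policy $\pi$, with any schedule, $R(\pi)\le g_\ell(y)=R(\pi^c)$. □

We now count arithmetic operations, with the reliabilities sorted and $J$ given by its table. Enumerating the chambers determined by edge directions is an idea used for convex objectives by Onn and Rothblum [15].

**COROLLARY 4.4.** *Suppose that the bounds are one-sided.*

(i) *There is a list of $2^{O(p4^p)}$ policies, determined by the $n_u$, the bounds and the precedence order, that contains an optimal policy for every nondecreasing $J$ and all reliabilities satisfying (1.1).*

(ii) *An optimal policy can be found with $2^{O(p4^p)}n$ operations, and also with $2^{O(tp^2)}n$ operations.*

*Proof.* There are at most $p^D$ schedules. For each, list $\pi^c$ for all generic integer vectors $c$ with entries in $[-D!,D!]$. By Lemmas 3.1 and 4.1(ii), every threshold policy appears. The list has at most $p^D(2D!+1)^D=2^{O(p4^p)}$ members, and each can be built and evaluated with $O(2^ppn)$ operations.

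For the second bound, use backward induction restricted to the decisions that a threshold policy can make. By Lemma 4.1(iii), there are at most $2p\,2^{tp}$ of these for a given stock. Each is followed by two outcomes, and the recursion has depth $p$. □

When the modules have identical requirements, only the placement of the components needs to be adaptive. Their grouping can be fixed in advance.

**COROLLARY 4.5.** *Suppose that every module requires exactly $\nu_u$ components of each type $u$. For $k=1,\dots,p$, let the $k$th kit consist of the components with indices $(k-1)\nu_u+1,\dots,k\nu_u$ of every type $u$. Then some optimal policy places a whole kit at every node, and such a policy can be computed with $O(n+p^26^p)$ operations.*

*Proof.* There is no surplus. By induction, $a_{uv}$ is the list that would arise for $\nu_u=1$, with each entry repeated $\nu_u$ times. Thus $k_{uv}=\nu_uk_v$, with $k_v$ independent of $u$. A threshold policy therefore takes the $(k_v+1)$st of the remaining kits at $v$, and Theorem 4.3 applies.

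For the computation, use dynamic programming. A state consists of the unused kits and an element of $\{0,1,*\}^p$ recording the observed modules. There are at most $6^p$ states, each with at most $p^2$ decisions. □

In general the double exponential cannot be avoided. We encode a graph in logarithmically many modules, as is customary for lower bounds of this kind (see [2]).

**THEOREM 4.6.** *The sequential problem with a prescribed order is NP-hard even when all sizes are prescribed and lie in $\{0,1\}$, all reliabilities lie in $\{1/2,1\}$, $J$ is given by its table, and $p=O(\log n)$. Hence, under ETH, it cannot be solved in time $2^{2^{o(p)}}$ times a polynomial in the input length.*

*Proof.* Minimum vertex cover is NP-hard for graphs of maximum degree three [6]. Take such a graph on $N\ge2$ vertices, color it properly with four colors, and let $k=\lceil\log_2N\rceil$.

Give each color a pool of $2k$ modules, indexed by a position in $\{1,\dots,k\}$ and a bit. Give the vertices distinct $k$-bit names. Let $S_u$ consist of the $k$ modules in the pool of vertex $u$ that spell its name. Then no $S_u$ contains another. For an edge $uv$, the sets $S_u$ and $S_v$ lie in different pools, so $S_w\subseteq S_u\cup S_v$ only if $w\in\{u,v\}$.

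Add one module called the *hub* and $2z$ *selectors*, where $z$ is least with $\binom{2z}{z}\ge6N+1$. The hub is built first, then the selectors, and then the pools. Each selector takes a single component of its own type, with reliability $1/2$. Each vertex $u$ defines a type with one *bad* component of reliability $1/2$ and $k$ perfect components. The hub and each module of $S_u$ take one component of this type.

Let $J=1$ if more than $z$ selectors work, and $J=0$ if fewer than $z$ work. The selector patterns with exactly $z$ ones are pairwise incomparable, so we may assign nondecreasing functions of the other modules to them arbitrarily:

- For one pattern, $J$ is the state of the hub.
- For each edge $uv$, there are four patterns for which $J=1$ exactly when all of $S_u$ work or all of $S_v$ work.
- For the remaining patterns, $J=0$.

There are at most $3N/2$ edges, so there are enough patterns. Also $p=O(\log N)$ and $n\ge N$, and the instance has polynomial size.

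Suppose that the hub takes the bad components of the types in a set $X$. It then works with probability $2^{-|X|}$. Consider the best continuation after a pattern of the edge $uv$ is observed.

If $u\in X$, every remaining bad component can be placed outside $S_u$, and the system works with certainty. The same holds if $v\in X$. If neither is in $X$, the system fails whenever the bad components of types $u$ and $v$ both fail. Placing all other bad components outside $S_u\cup S_v$ makes this the only way to fail. The best conditional reliability is then $3/4$.

The best policy that starts with $X$ therefore has reliability

$$C+4^{-z}\left(2^{-|X|}-\#\{\text{edges not covered by }X\}\right),$$

where $C$ does not depend on $X$. The expression in parentheses is positive exactly when $X$ is a vertex cover, and is maximized exactly by the minimum covers.

An algorithm with the stated running time would find a minimum cover in time $2^{N^{o(1)}}$. It would then solve 3-SAT in subexponential time. □

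By contrast, the method of [9] solves the static version of these instances in time $n^{O(\log\log n)}$.

## 5. The Problem with Two-Sided Bounds

We now allow arbitrary lower and upper bounds. Part of the structure remains.

**THEOREM 5.1.** *For arbitrary bounds and any precedence order, some optimal policy takes, at every node and for every type, consecutive elements of the stock. For fixed $p$ and $t$, an optimal policy can be found in polynomial time.*

*Proof.* Let a schedule specify at each node both the module and the exact numbers $n_{uv}$ of components it takes. Require that these numbers respect the bounds and sum to $n_u$ along every branch. There are finitely many such extended schedules, and every policy has one.

The overwriting in Lemma 2.1 maps extended schedules to extended schedules. Lemma 4.1(i)–(ii) and Theorem 4.2 use only the fact that the $L_{uv}$ have the same sum along all branches. They therefore hold with $L_{uv}=n_{uv}$ and zero surplus. The proof of Theorem 4.3 now applies unchanged, and a threshold policy takes consecutive elements.

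There are at most $p(n+1)^{2t}$ decisions of this form for a given stock. Backward induction over them takes polynomial time for fixed $p$ and $t$. □

The number of types cannot be left free here, as it was in Corollary 4.4. For $p\le2$, the first decision determines the assembly, so the problem is static. The next case is already hard.

**THEOREM 5.2.** *With two-sided bounds and rational reliabilities, the sequential problem is NP-hard for $p=3$ and $J(s)=s_1s_2\vee s_3$. This holds both for the prescribed order $1,2,3$ and for a free order, even if all bounds lie in $\{0,1\}$.*

*Proof.* We reduce from Partition [11]: given positive integers $w_1,\dots,w_m$ with sum $T$, is there a set $X$ with $w(X)=\sum_{u\in X}w_u=T/2$? Put

$$\varepsilon=\frac1{10T^2},\qquad r_u=1-\varepsilon w_u,\qquad\Pi=\prod_{u=1}^mr_u\ge0.9,\qquad\delta=\frac\varepsilon2.$$

Each type $u\le m$ has a *better* component of reliability $r_u$ and a *worse* one of reliability $r_u^2$. Module 3 takes exactly one of them, and modules 1 and 2 take at most one each. A further type has a single component of reliability $\delta$, which must go to module 3.

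Consider the order $1,2,3$. Let $x_1$ be the reliability of module 1, and let $x_2^b$ and $x_3^b$ be those of modules 2 and 3 after $s_1=b$ is observed. Module 3 takes whatever is left, so

$$R=x_1x_2^1+x_1(1-x_2^1)x_3^1+(1-x_1)x_3^0.\tag{5.1}$$

The last two terms sum to at most $\delta$. Modules 1 and 2 together receive one component of each type $u\le m$. If all of these are better components when $s_1=1$, then $x_1x_2^1=\Pi$ and $R\ge\Pi$. Otherwise $R\le\Pi(1-\varepsilon)+\delta<\Pi$. An optimal policy is therefore of the first kind.

In such a policy, module 1 takes the better components of some set $X$ of types, and nothing else. Writing $z=\prod_{u\in X}r_u$, we have $x_1=z$ and $x_3^1=\delta\Pi^2$. After $s_1=0$, module 3 must take the worse components of the types in $X$, and does best to take the better ones of the other types. This gives $x_3^0=\delta\Pi z$. Substitution in (5.1) yields

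$$R=\Pi+\delta\Pi^2(1-\Pi)+\delta\Pi(1-z)(z-\Pi).\tag{5.2}$$

Since $4(1-z)(z-\Pi)=(1-\Pi)^2-(2z-1-\Pi)^2$, an optimal $X$ minimizes $|2z-1-\Pi|$.

For every $X$ we have

$$0\le\prod_{u\in X}r_u-\bigl(1-\varepsilon w(X)\bigr)\le\frac{\varepsilon^2T^2}2=\frac\varepsilon{20}.$$

Hence $2z-1-\Pi$ differs from $\varepsilon(T-2w(X))$ by at most $\varepsilon/10$. Its absolute value is at most $\varepsilon/10$ if $w(X)=T/2$, and at least $9\varepsilon/10$ otherwise. So an optimal policy, or its value, decides Partition.

A free order gains nothing in this instance. Modules 1 and 2 are symmetric, and the order of the last two modules is immaterial because the second decision determines both. If module 3 is built first, the product of the reliabilities of modules 1 and 2 is already fixed. The policy then has the reliability of a static assembly, which can also be built in the order $1,2,3$. □

## 6. Discussion and Extensions

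If the tree is replaced by a path, every cut is a single node. The vectors $d^{v,B}$ become differences of unit vectors, and the chambers become the $p!$ orderings of the modules. This is the geometry of [9].

On a path, two-sided bounds create no new edge directions. On a tree, the directions $d^{v,B}$ no longer suffice. In the proof of Theorem 5.2, adding a type to $X$ moves $\rho(\pi)$ in a direction that is not parallel to any $d^{v,B}$, and the reliability (5.2) has an interior maximum along that direction.

The positive results use $J$ only through its monotonicity. They therefore hold for the expectation of any nondecreasing real function of the module states.

Three questions remain open:

1. Theorem 4.6 is proved for a prescribed order. Does its conclusion hold for a free order?
2. The reduction in Theorem 5.2 uses large numbers. Is the two-sided problem strongly NP-hard for some fixed $p$?
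3. Lemma 2.1 relies on exact observation of each module. Does some form of Theorem 4.3 hold when inspections can err?
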